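# Finite precision s-step BICG with a random start and recycled bases: a residual bound independent of s for diagonalizable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the residual of the floating point $s$-step biconjugate gradient method by an amplification factor times the value of a polynomial minimax problem for slightly shifted matrices. The factor and the size of the shift are known a priori and do not depend on the block length $s$. The bound applies to nonsingular diagonalizable matrices and requires two choices. The starting vectors are random, with first search directions slightly different from the first residuals, and the bases are generated from the coefficients of earlier iterations. With high probability, $n$ iterations then run without breakdown. The number of bits needed is logarithmic in $n$, the dimension, the condition numbers of the matrix and its eigenvectors, and the reciprocal of the shift size, which must be at most a third of the smallest eigenvalue gap. Each block may be as long as all earlier blocks together, so $1+\lceil\log_2 n\rceil$ global reductions suffice. The constants are large, and the result is asymptotic.

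## 1. Introduction

The biconjugate gradient method (BICG) solves a nonsymmetric system $Ax=b$ of order $N$ by short recurrences. Its inner products force a parallel machine to synchronize in every iteration. The $s$-step formulation instead builds polynomial bases for the next $s$ iterations and obtains all of their inner products from one Gram matrix.

Rounding errors limit how large $s$ can be. Carson and Demmel [6, Theorem 4.4], extending work of Tong and Ye [23], proved that the computed residuals satisfy

$$\|\hat r_i\|\le(1+K_i)\min_{\deg\varphi\le i,\ \varphi(0)=1}\|\varphi(A+\delta A_i)r_0\|, \tag{1.1}$$

provided that no breakdown occurs and the computed residuals are linearly independent. Both $K_i$ and $\delta A_i$ involve a pseudoinverse of the matrix of normalized residuals, as well as errors that depend on the bases. Neither is bounded in advance, and the independence hypothesis fails by iteration $N$ at the latest.

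We show that, for diagonalizable $A$, suitable starting vectors and basis parameters remove these limitations. The recurrences themselves are unchanged. Scale the problem so that $\|A\|,\|b\|\le1$. Let $L\ge100$ bound $N$, the number $n$ of iterations, $\|A^{-1}\|$ and the eigenvector condition number. Let $\delta$ be at most a third of the smallest distance between distinct points of $\operatorname{spec}(A)\cup\{0\}$. Theorem 5.1 states that, with probability at least $1-1/L$,

$$\|\hat r_i\|\le L^{C}\min_{\deg\varphi\le i,\ \varphi(0)=1}\ \max_{|z|\le\delta}\|\varphi(A+zI)r_0\|,\qquad i\le n,$$

if the arithmetic carries $O(\log(L/\delta))$ bits. Here $C$ is an absolute constant. We assume nothing about independence, near-breakdown or the condition numbers of the bases. After an initial block of length one, the only restriction is that no block be longer than the number of iterations already performed.

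The reason is that, with our start, the normalized polynomials which advance the iteration across *any* range of steps are all bounded on one fixed set near the spectrum. The polynomials of the first $s$ steps are a well-conditioned basis on that set. They can therefore represent every later block of length $s$ without serious cancellation.

## 2. Related work

We first describe earlier analyses and the sources of our tools, and then specify the algorithm.

### 2.1. Krylov methods in finite precision

For symmetric matrices, Greenbaum [13] interpreted computed Lanczos and CG recurrences as exact recurrences for a larger matrix with nearby eigenvalues. This leads to minimax bounds on small intervals, of which our bound is a nonsymmetric analogue. Chen [9] recently gave a simpler construction, with a perturbation linear in the unit roundoff. Chen and Trogdon [10] studied the stability of Lanczos for regular spectral distributions. The perturbed two-sided Lanczos process is analyzed in [1, 21].

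Random shadow vectors as a protection against exact breakdown go back to Joubert [18]. Crowder and Wolfe [11] and Powell [22] showed that CG generally loses finite termination when its first direction is nonstandard. Our start gives up finite termination deliberately.

Section 3 borrows from the theory of integrable maps. Conserved quantities built from resolvents are familiar from Moser and Veselov [20]. The connection between such maps, continued fractions of hyperelliptic functions and Hankel determinants is developed in [15, 16]. Bounding the probability of ill-conditioning by an algebraic degree follows Demmel [12]. We prove what we need from these ideas.

### 2.2. s-step methods and their bases

Carson and Demmel [7] extended Paige's analysis to $s$-step Lanczos, at the cost of the square of the basis condition number. Carson and Gergelits [8] reduced this to the first power by computing and applying the Gram matrix in doubled precision. These condition numbers can grow exponentially with $s$.

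Adapting the basis to spectral information from earlier iterations is standard, for example with Newton [2] or Chebyshev [19] polynomials; see also [5]. Imberti and Erhel [17] proposed increasing block lengths for GMRES. Our basis rule belongs to this family. We know of no published rule that is proved to make $s$-step BICG stable for arbitrarily large $s$ with logarithmically many bits.

### 2.3. s-step BICG

All norms are Euclidean or spectral. From $x_0$, $r_0=b-Ax_0$, $\tilde r_0$, $p_0$ and $\tilde p_0$, BICG computes

$$\begin{aligned}
\alpha_i&=\frac{\tilde r_i^Tr_i}{\tilde p_i^TAp_i},& x_{i+1}&=x_i+\alpha_ip_i,& r_{i+1}&=r_i-\alpha_iAp_i,\\
\beta_{i+1}&=\frac{\tilde r_{i+1}^Tr_{i+1}}{\tilde r_i^Tr_i},& p_{i+1}&=r_{i+1}+\beta_{i+1}p_i.
\end{aligned}\tag{2.1}$$

The shadow vectors $\tilde r_i,\tilde p_i$ obey the same updates with $A^T$ in place of $A$.

Let the block lengths $s_0,s_1,\dots$ sum to $n$, and put $i_k=s_0+\dots+s_{k-1}$. Outer loop $k$, with $s=s_k$, applies the recurrence

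$$v_{l+1}=(Av_l-\theta_lv_l-\mu_lv_{l-1})/\gamma_l,\qquad \mu_0=0, \tag{2.2}$$

to $p_{i_k}$ and $r_{i_k}$ to form $V_k=[v^p_0,\dots,v^p_s,v^r_0,\dots,v^r_{s-1}]$. It forms $\tilde V_k$ in the same way from $A^T$ and the shadow vectors.

The matrix $B_k$ of order $2s+1$ has two tridiagonal blocks. Its column for $v_l$ contains $\mu_l,\theta_l,\gamma_l$ in the rows for $v_{l-1},v_l,v_{l+1}$, except that the last column of each block is zero. Thus $AV_ky=V_kB_ky$ whenever $y$ vanishes in positions $s+1$ and $2s+1$.

**Algorithm 1** ($s$-step BICG). For $k=0,1,\dots$:

1. Compute $V_k$, $\tilde V_k$ and $G_k=\tilde V_k^TV_k$.
2. Set $p'=e_1$, $r'=e_{s_k+2}$ and $x'=0$.
3. For $i=i_k,\dots,i_{k+1}-1$:
   - $\alpha_i=(r'^TG_kr')/(p'^TG_kB_kp')$;
   - $x'\leftarrow x'+\alpha_ip'$ and $r'_+=r'-\alpha_iB_kp'$;
   - $\beta_{i+1}=(r_+'^TG_kr'_+)/(r'^TG_kr')$;
   - $p'\leftarrow r'_++\beta_{i+1}p'$ and $r'\leftarrow r'_+$.
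4. Form the vectors of index $i_{k+1}$ as $x_{i_k}+V_kx'$, $V_kr'$, $V_kp'$, $\tilde V_kr'$ and $\tilde V_kp'$.

This is the algorithm of [6] with variable block lengths. The shadow coordinates equal $r'$ and $p'$, so we list them once. Forming $G_k$ is the only global reduction in an outer loop.

**Assumption 2.1.** The matrix $A\in\mathbb R^{N\times N}$ is nonsingular and diagonalizable over $\mathbb C$, with eigenvector matrix $X$. Also $\|A\|\le1$, $\|b\|\le1$, and

$$L\ge\max\{100,\ n,\ N,\ \|A^{-1}\|,\ \|X\|\|X^{-1}\|\},\qquad 0<\delta\le\operatorname{gap}(A)/3.$$

Here $\operatorname{gap}(A)$ is the smallest distance between distinct points of $\operatorname{spec}(A)\cup\{0\}$. Multiple eigenvalues are allowed.

**The start.** Let $g_1,\dots,g_4\in\mathbb R^N$ be independent standard Gaussian vectors. With $\sigma=\delta L^{-40}$ and $\tau=L^{-80}$, set

$$x_0=g_1,\quad \tilde r_0=g_2,\quad p_0=r_0+\sigma(r_0+\tau g_3),\quad \tilde p_0=\tilde r_0+\sigma(\tilde r_0+\tau g_4). \tag{2.3}$$

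**Recycled bases.** We require

$$s_0=1,\qquad 1\le s_k\le i_k\quad(k\ge1). \tag{2.4}$$

The first outer loop uses $\gamma_0=1$ and $\theta_0=0$. Every later loop uses

$$\gamma_l=-\frac{|\beta_{l+1}|^{1/2}}{\alpha_l},\qquad \theta_l=\frac1{\alpha_l}+\frac{\beta_l}{\alpha_{l-1}},\qquad \mu_l=\operatorname{sign}(\beta_l)\gamma_{l-1},\qquad l<s_k, \tag{2.5}$$

with $\theta_0=1/\alpha_0$ and $\mu_0=0$. These parameters are evaluated in floating point from the computed coefficients, which are available by (2.4).

Assumption 2.1 and the start (2.3) remain in force throughout. Put $M=L/\delta$. We write $U\preceq W$ if $U\le L^CW$, and $U\lesssim W$ if $U\le M^CW$, for some absolute constant $C$. A quantity is *sufficiently small* if it is at most $M^{-C}$ for a suitable absolute $C$. Note that $1/\tau\preceq1$ and $1/\sigma\lesssim1$.

## 3. The recurrence in exact arithmetic

This section concerns (2.1) with the start (2.3), without rounding errors. Its goal is Lemma 3.7, which controls the iteration over arbitrary ranges of steps.

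### 3.1. A conserved quadratic form

Write $\mathbf r=(r,\tilde r)$, $\mathbf p=(p,\tilde p)$, $\mathbf g=(g_3,g_4)$ and $\mathbf A=\operatorname{diag}(A,A^T)$. The matrix $\mathbf A$ is self-adjoint for the bilinear form

$$\langle\mathbf u,\mathbf v\rangle=\tfrac12(\tilde u^Tv+\tilde v^Tu).$$

Define

$$\rho_i=\langle\mathbf r_i,\mathbf r_i\rangle,\qquad \nu_i=|\rho_i|^{1/2},\qquad \mathbf q_i=\mathbf p_i/\rho_i,\qquad \psi_i=\langle\mathbf q_i,\mathbf A\mathbf q_i\rangle,$$

and $\mathbf q_{-1}=\sigma(\mathbf r_0+\tau\mathbf g)/\rho_0$. Then $\alpha_i=1/(\rho_i\psi_i)$, and BICG alternates the half steps

$$\mathbf q_i=\mathbf q_{i-1}+\mathbf r_i/\rho_i,\qquad \mathbf r_{i+1}=\mathbf r_i-\mathbf A\mathbf q_i/\psi_i. \tag{3.1}$$

Denote the successive states by $\mathbf z_{2i}=(\mathbf r_i,\mathbf q_{i-1})$ and $\mathbf z_{2i+1}=(\mathbf r_i,\mathbf q_i)$.

The state $\mathbf z_0$ has a density on $\mathbb R^{4N}$. Each half step is a diffeomorphism of the open set of full measure on which its denominator is nonzero. Hence all states have densities, and almost surely no $\rho_i$ or $\psi_i$ vanishes.

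The derivatives of $\mathbf r\mapsto\mathbf r/\rho$ and $\mathbf q\mapsto\mathbf A\mathbf q/\psi$ are self-adjoint. The derivative of each half step therefore preserves the nondegenerate skew form

$$\omega\big((\mathbf u,\mathbf v),(\mathbf u',\mathbf v')\big)=\langle\mathbf u,\mathbf v'\rangle-\langle\mathbf v,\mathbf u'\rangle.$$

Replacing $\mathbf A$ by a scalar $\zeta$ gives the transfer matrices

$$T_0=I,\qquad T_{2i+1}=\begin{bmatrix}1&0\\1/\rho_i&1\end{bmatrix}T_{2i},\qquad T_{2i+2}=\begin{bmatrix}1&-\zeta/\psi_i\\0&1\end{bmatrix}T_{2i+1}.$$

They have determinant one, and $\mathbf z_j=T_j(\mathbf A)\mathbf z_0$. The first column of $T_{2i+1}$ consists of polynomials $R_i,P_i$ satisfying

$$R_0=1,\qquad P_i=\sum_{l\le i}R_l/\rho_l,\qquad R_{i+1}=R_i-\zeta P_i/\psi_i. \tag{3.2}$$

In particular, $R_i(0)=1$ and the leading term of $R_i$ is $\prod_{l<i}(-\alpha_l\zeta)$.

Let $\mathbf H=(\mathbf A-\zeta I)^{-1}$. For $\mathbf z_j=(\mathbf r,\mathbf q)$, put

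$$m_j=\langle\mathbf r,\mathbf q\rangle,\quad a_j=\langle\mathbf r,\mathbf H\mathbf r\rangle,\quad c_j=\langle\mathbf r,\mathbf H\mathbf q\rangle,\quad d_j=\langle\mathbf q,\mathbf A\mathbf H\mathbf q\rangle,$$

$$\chi_j=2m_j+(-1)^j,\qquad E_j=2\zeta c_j+\chi_j,\qquad Q_j(x,y)=d_jx^2-E_jxy+\zeta a_jy^2.$$

**Lemma 3.1.** *For any initial state for which (3.1) is defined, $Q_j(T_jv)=Q_0(v)$ for all $v\in\mathbb C^2$. The number $\chi=\chi_j$ and the function $\Delta=E_j^2-4\zeta a_jd_j$ do not depend on $j$.*

*Proof.* We drop the index, mark new values by $+$, and use $\mathbf A\mathbf H=I+\zeta\mathbf H$. The first half step gives $m_+=m+1$, $a_+=a$, and

$$c_+=c+\frac a\rho,\qquad d_+=d+\frac{2(m+\zeta c)}\rho+\frac{\rho+\zeta a}{\rho^2}. \tag{3.3}$$

The second gives $m_+=m-1$, $d_+=d$, and

$$c_+=c-\frac d\psi,\qquad a_+=a-\frac{2(m+\zeta c)}\psi+\frac{\psi+\zeta d}{\psi^2}. \tag{3.4}$$

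Thus $\chi$ is unchanged. Substitution gives, in the respective cases,

$$Q_+(x,y+x/\rho)-Q(x,y)=(2m+1-\chi)x^2/\rho=0,$$

$$Q_+(x-\zeta y/\psi,y)-Q(x,y)=(\chi-2m+1)\zeta y^2/\psi=0.$$

Finally, $\Delta$ is the discriminant of $Q_j$, and $\det T_j=1$. ∎

### 3.2. Formal orthogonality

With the start (2.3), the residual vectors are not biorthogonal. The polynomials $R_i$ are nevertheless orthogonal for an explicit functional.

As $\zeta\to\infty$, we have $\zeta a_{2i}\to-\rho_i$, $d_{2i}=O(1/\zeta)$ and $E_{2i}=1+O(1/\zeta)$. The equation $Q_{2i}(F,1)=0$ reads

$$F=\zeta a_{2i}+d_{2i}F^2-(E_{2i}-1)F. \tag{3.5}$$

Comparing coefficients shows that it has exactly one solution $F_i$ that is a power series in $1/\zeta$, and that $F_i=-\rho_i+O(1/\zeta)$. For a polynomial $f$, let $\mathcal L(f)$ be the coefficient of $\zeta^0$ in $-fF_0$.

**Lemma 3.2.** *We have $\mathcal L(R_iR_l)=0$ for $i\ne l$, and $\mathcal L(R_i^2)=\rho_i$. For $i\le n$, each of $\rho_i$, $\psi_i$ and the entries of $\mathbf z_{2i+1}$ is a quotient of polynomials of degree $O(n^3)$ in the entries of $g=(g_1,\dots,g_4)$.*

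*Proof.* Undoing two scalar half steps maps $(F_{i+1},1)$ to $(x,1-x/\rho_i)$, where $x=F_{i+1}+\zeta/\psi_i$. By Lemma 3.1 this is a null vector of $Q_{2i}$. The ratio of its entries is a power series in $1/\zeta$, and hence equals $F_i$. Its second entry is $-\alpha_i\zeta(1+O(1/\zeta))$.

By induction, the first entry of $T_{2i}(F_0,1)^T$ is

$$R_iF_0+(T_{2i})_{12}=-\rho_i\prod_{l<i}(-\alpha_l\zeta)^{-1}\,\big(1+O(1/\zeta)\big).$$

The polynomial $(T_{2i})_{12}$ vanishes at zero. Multiplying by $R_l$, $l\le i$, and taking the constant coefficient proves the orthogonality relations.

The series coefficients of $\zeta a_0$, $d_0$ and $E_0-1$ are quadratic in $\mathbf z_0$. Induction in (3.5) shows that $\mathcal L(\zeta^l)$ is a polynomial in $\mathbf z_0$ of degree at most $4l+2$.

Since no $\rho_l$ vanishes, $R_i$ is the unique polynomial of degree at most $i$ with $R_i(0)=1$ and $\mathcal L(\zeta^lR_i)=0$ for $l<i$. By Cramer's rule, its coefficients are quotients of degree $O(i^2)$ with a common denominator. It follows that $\rho_i=\mathcal L(R_i^2)$, the ratio $-\alpha_i$ of successive leading coefficients, and $\psi_i=1/(\alpha_i\rho_i)$ all have degree $O(n^2)$.

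The vector $T_{2i+1}(\mathbf A)\mathbf z_0$ has degree at most one in each $1/\rho_l$ and $1/\psi_l$, so its entries have degree $O(n^3)$. Finally, the entries of $\mathbf z_0$ are polynomials in $g$ of degree at most three, divided by $\rho_0$. ∎

### 3.3. Sensitivity to the start

Let $\Pi_\lambda$ be the spectral projector of $A$ for the eigenvalue $\lambda$. We write $\mathrm D$ for a derivative.

**Lemma 3.3.** *With probability at least $1-1/L$, both of the following hold.*

*(a) Each $\|g_l\|\le L/4$, and $|\tilde r_0^T\Pi r_0|\ge L^{-7}$ for $\Pi=I$ and for every $\Pi=\Pi_\lambda$.*

*(b) Each function $f$ listed in Lemma 3.2, regarded as a function of $\mathbf z_0$, satisfies*

$$|\mathrm Df\,(\mathbf u,\mathbf v)|\preceq\big(\|\mathbf u\|+\|\mathbf v\|/\sigma\big)\,|f|\qquad\text{for all }\mathbf u,\mathbf v\in\mathbb C^{2N}. \tag{3.6}$$

*Proof.* Gaussian concentration gives $\Pr(\|g_l\|>L/4)\le L^{-3}$. For complex $c$ and a nonzero complex vector $w$, taking real or imaginary parts gives

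$$\Pr(|c+w^Tg_l|\le t\|w\|)\le2t.$$

We have $\|\Pi A\|\ge1/L$, so $\|\Pi r_0\|\ge L^{-4}$ except with probability $2L^{-3}$. Given this, $|g_2^T\Pi r_0|\ge L^{-7}$ except with probability $2L^{-3}$. Thus (a) fails with probability at most $5L^{-2}$.

Let $f$ be a quotient of polynomials of degree at most $D$, and fix all entries of $g$ but one. In the remaining variable, $f$ either vanishes identically or has at most $2D$ zeros and poles. Except with probability $2Dt$, the variable is at distance at least $t$ from all of them, and then $|f'|\le(2D/t)|f|$.

The degree $D$ and the numbers of functions and variables are all $\preceq1$. A union bound with $t=L^{-C}$ therefore gives $\|\nabla_gf\|\preceq|f|$ for all the listed functions, except with probability $L^{-2}$.

The vector $g$ is recovered from $\mathbf z_0$ by

$$g_1=A^{-1}(b-r_0),\qquad g_2=\tilde r_0,\qquad \mathbf g=(\rho_0\mathbf q_{-1}/\sigma-\mathbf r_0)/\tau.$$

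Under (a), $\|\mathbf r_0\|\le L/2$ and $\|\mathbf q_{-1}\|\le\sigma L^8$. The derivative of this map therefore sends $(\mathbf u,\mathbf v)$ to a vector of norm $\preceq\|\mathbf u\|+\|\mathbf v\|/\sigma$. This proves (3.6). ∎

From now on we assume (a) and (b). The rest of the analysis is deterministic. Put $\sigma_0=\sigma L^{-14}$ and

$$\mathcal G=\{\zeta:\ |\zeta|\le2,\ \operatorname{dist}(\zeta,\operatorname{spec}A)\ge\sigma_0\}.$$

On $\mathcal G$ we have $\|\mathbf H\|\le L^{15}/\sigma$, and so

$$|a_0|\le L^{17}/\sigma,\qquad |c_0|\le L^{24},\qquad |d_0|\le\sigma L^{31},\qquad |E_0|\le5L^{24}. \tag{3.7}$$

The next lemma gives corresponding bounds at all later steps.

**Lemma 3.4.** *For $\zeta\in\mathcal G$ and $i\le n$,*

$$|a_{2i+1}|\preceq|\rho_i|/\sigma,\qquad |d_{2i+1}|\preceq|\psi_i|/\sigma.$$

*Proof.* Fix $\zeta$, and regard $\Phi_j=a_jd_j-\zeta c_j^2-\chi_jc_j$ as a function of the state. Since $\Delta=\chi^2-4\zeta\Phi_j$, Lemma 3.1 shows that $\Phi_{j+1}$ composed with the half step equals $\Phi_j$. For $\zeta=0$ this follows by continuity.

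Direct differentiation gives $\frac12\mathrm D\Phi_j=\omega(\Xi_j,\cdot)$, where, with indices dropped,

$$\Xi=\Big(a\mathbf A\mathbf H\mathbf q-\tfrac12E\mathbf H\mathbf r-c\mathbf r,\ \ -d\mathbf H\mathbf r+\tfrac12E\mathbf H\mathbf q+c\mathbf q\Big).$$

The half steps preserve both $\Phi$ and $\omega$, so their derivatives map $\Xi_j$ to $\Xi_{j+1}$.

Along $\Xi$, the derivative of $\langle\mathbf r,\mathbf r\rangle$ is $(2m-\chi)a-2c\rho$, and that of $\langle\mathbf q,\mathbf A\mathbf q\rangle$ is $(\chi-2m)d+2c\psi$. Evaluating these at $\mathbf z_{2i}$ and $\mathbf z_{2i+1}$, respectively, and using (3.3) and (3.4), we obtain

$$\frac{\mathrm D\rho_i(\Xi_0)}{\rho_i}=-(c_{2i}+c_{2i+1}),\qquad \frac{\mathrm D\psi_i(\Xi_0)}{\psi_i}=c_{2i+1}+c_{2i+2}.$$

By (3.7), the two components of $\Xi_0$ have norms $\preceq1/\sigma$ and $\preceq1$. Hence (3.6) gives $|c_j+c_{j+1}|\preceq1/\sigma$. Taking alternating sums, $|c_j|\preceq1/\sigma$ for $j\le2n+2$. The result follows from

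$$a_{2i+1}=\rho_i(c_{2i+1}-c_{2i}),\qquad d_{2i+1}=\psi_i(c_{2i+1}-c_{2i+2}).\qquad∎$$

### 3.4. A set on which all the polynomials are bounded

We begin by locating the zeros of $\Delta$. For each distinct eigenvalue $\lambda$, let

$$\ell_\lambda=4\sigma(1+\sigma)\lambda\,\frac{\tilde r_0^T\Pi_\lambda r_0}{\rho_0},\qquad \Delta_\lambda(\zeta)=\frac{\zeta-\lambda-\ell_\lambda}{\zeta-\lambda}.$$

Lemma 3.3(a) gives $\sigma L^{-10}\le|\ell_\lambda|\le\sigma L^{11}$. If $\tau$ were zero, substituting $\mathbf q_{-1}=\sigma\mathbf r_0/\rho_0$ would give

$$\Delta=1+\sum_\lambda\frac{\ell_\lambda}{\lambda-\zeta},\qquad \Delta+1-2E_0=2\sigma(E_0-1).$$

The bounds (3.7) remain valid for every complex $\tau$ with $|\tau|\le1$, and they imply $|\Delta|\le33L^{48}$. By the Schwarz lemma, passing from $\tau=0$ to $\tau=L^{-80}$ changes $\Delta$ and $E_0$ by at most $L^{-31}$ on $\mathcal G$.

Let $\mathcal D_\lambda$ be the closed disk of radius $\delta$ about $\lambda$. Remove from it the two open disks of radius $\sigma_0$ about $\lambda$ and $\lambda+\ell_\lambda$. On what remains, $|\Delta_\lambda|\ge L^{-25}/2$, and the other eigenvalues contribute at most $L^{-28}$ to the sum above. On this region, therefore,

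$$|\Delta/\Delta_\lambda-1|\le4L^{-3},\qquad |\Delta+1-2E_0|\le1/10. \tag{3.8}$$

The function $(\zeta-\lambda)^2\Delta$ is analytic on $\mathcal D_\lambda$. By Rouché's theorem it has one zero in each removed disk, say $\zeta_1$ and $\zeta_2$, and no others. Thus

$$(\zeta-\lambda)^2\Delta=(\zeta-\zeta_1)(\zeta-\zeta_2)\,u(\zeta)^2 \tag{3.9}$$

with $u$ analytic. By (3.8), $|u^2-1|\le1/2$ on the boundary of $\mathcal D_\lambda$, so $1/2\le|u|\le2$ throughout the disk.

Put $h=(\zeta_2-\zeta_1)/4$, so that $|\ell_\lambda|/5\le|h|\le|\ell_\lambda|/3$. We use the substitution

$$\zeta=\tfrac12(\zeta_1+\zeta_2)+h(\xi+\xi^{-1}). \tag{3.10}$$

Let $\mathcal E_\lambda$ be the filled ellipse that is the image of $1\le|\xi|\le1+1/L$. Its boundary is at distance at least $|h|/(2L^2)>2\sigma_0$ from $[\zeta_1,\zeta_2]$, so its interior contains both removed disks. The larger ellipse $|\xi|=L^2$ lies within $\sigma L^{14}<\delta$ of $\lambda$. Both curves therefore lie in $\mathcal G\cap\mathcal D_\lambda$.

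Let $\mathcal E=\bigcup_\lambda\mathcal E_\lambda$, and let $\|\cdot\|_{\mathcal E}$ be the maximum norm on $\mathcal E$. This set contains the spectrum, and $1/(2L)\le|\zeta|\le2$ on it.

**Lemma 3.5.** *Every polynomial $f$ satisfies $|\mathcal L(f)|\preceq\|f\|_{\mathcal E}$.*

*Proof.* Outside the disks $\mathcal D_\lambda$, including at infinity, the maximum principle gives $|\Delta-1|\le1/10$ and the second bound of (3.8). There we take the principal value of $\sqrt\Delta$.

Inside $\mathcal D_\lambda$ but outside the interior of $\mathcal E_\lambda$, we continue this root as $\sqrt{\Delta_\lambda}\sqrt{\Delta/\Delta_\lambda}$, again with principal values. This is possible because $\Delta_\lambda$ is nonpositive only on $[\lambda,\lambda+\ell_\lambda]$, which lies inside $\mathcal E_\lambda$.

In both regions $|\arg\sqrt\Delta|\le\pi/2+1/100$. Hence

$$2|E_0+\sqrt\Delta|\ge|1+\sqrt\Delta|^2-1/10\ge1/2.$$

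The function $2\zeta a_0/(E_0+\sqrt\Delta)$ is therefore analytic outside the interior of $\mathcal E$, including at infinity. It solves (3.5) for $i=0$, so it equals $F_0$. Cauchy's theorem now gives

$$\mathcal L(f)=-\frac1{\pi\mathrm i}\sum_\lambda\oint_{\partial\mathcal E_\lambda}\frac{f\,a_0}{E_0+\sqrt\Delta}\,d\zeta.$$

The contours have total length $\preceq\sigma$, and $|a_0|\preceq1/\sigma$ on them. ∎

The following lemma is the main estimate. The set $\mathcal E$ in it is the same for every $i$.

**Lemma 3.6.** *For $i\le n$,*

$$\left\|\begin{bmatrix}|\rho_i|^{-1/2}&0\\0&|\psi_i|^{-1/2}\end{bmatrix}T_{2i+1}\begin{bmatrix}1&0\\0&\sigma\end{bmatrix}\right\|_{\mathcal E}\preceq1. \tag{3.11}$$

*Proof.* Let $j=2i+1$, $v\in\{e_1,\sigma e_2\}$ and $(x,y)^T=T_jv$. Completing the square in Lemma 3.1 gives the Pell-type identities

$$(E_jx-2\zeta a_jy)^2-\Delta x^2=4\zeta a_jQ_0(v),\qquad (E_jy-2d_jx)^2-\Delta y^2=4d_jQ_0(v).$$

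By (3.7), $|Q_0(v)|\preceq\sigma$ on $\mathcal G$. Let $t$ be any entry of the matrix in (3.11); it is a polynomial of degree at most $n$. By these identities and Lemma 3.4, there is a rational function $t^*$, whose only poles are simple poles at eigenvalues, such that

$$|(t^*)^2-\Delta t^2|\preceq1\quad\text{on }\mathcal G. \tag{3.12}$$

Fix $\lambda$ and put $\Lambda=L^2$. With the substitution (3.10), the function

$$f(\xi)=(\zeta-\lambda)t^*(\zeta)/h+(\xi-\xi^{-1})u(\zeta)t(\zeta)$$

is analytic on $\Lambda^{-1}\le|\xi|\le\Lambda$. By (3.9),

$$f(\xi)f(1/\xi)=\frac{(\zeta-\lambda)^2}{h^2}\big((t^*)^2-\Delta t^2\big),\qquad f(\xi)-f(1/\xi)=2(\xi-\xi^{-1})ut. \tag{3.13}$$

Thus $|f(\xi)f(1/\xi)|\le K^2$ on $|\xi|=\Lambda$, for some $K$ with $1\le K\preceq1$.

Let $Y$ be the maximum of $|t|$ on $[\zeta_1,\zeta_2]$. We claim that $Y\preceq1$, and may assume $Y\ge K$. We use two classical inequalities for polynomials of degree at most $n$ (see [4]):

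- Bernstein's inequality: $|t(\zeta)|\le|\xi|^nY$ for $|\xi|\ge1$.
- Schur's inequality: $Y\le(n+1)\max_{|\xi|=1}\frac12|\xi-\xi^{-1}|\,|t(\zeta)|$.

On $|\xi|=\Lambda$, one of $f(\xi)$ and $f(1/\xi)$ has modulus at most $K$, and their difference has modulus at most $8\Lambda^{n+1}Y$. Hence $|f|\le U:=\Lambda^{n+2}Y$ on both boundary circles.

Seen from a point of the unit circle, the Poisson kernel of the annulus on either boundary circle, relative to normalized angle, is

$$\sum_{l\in\mathbb Z}\frac{\cos l\vartheta}{\Lambda^l+\Lambda^{-l}}\ \ge\ \frac12-\frac2{\Lambda-1}.$$

The function $\log(|f|/U)$ is subharmonic and nonpositive. The sum of its means over the two boundary circles is at most $2\log(K/U)$. It follows that

$$|f(\xi)|\le K\,(U/K)^{4/(\Lambda-1)}\qquad\text{for }|\xi|=1.$$

Combining this with Schur's inequality and the second identity in (3.13), we obtain

$$(Y/K)^{1-4/(\Lambda-1)}\le(n+1)\Lambda^{4(n+2)/(\Lambda-1)}\le2(n+1).$$

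This proves the claim. Bernstein's inequality then gives $|t|\le(1+1/L)^nY\le3Y$ on $\mathcal E_\lambda$. ∎

We now return to the original variables. Let $\mathbf w_i=(\mathbf r_i,\mathbf p_i)$, and let $\mathcal F$ be one step of (2.1), so that $\mathbf w_{i+1}=\mathcal F(\mathbf w_i)$. With its coefficients frozen, this step is represented by

$$S_i(\zeta)=\begin{bmatrix}1&-\alpha_i\zeta\\1&\beta_{i+1}-\alpha_i\zeta\end{bmatrix}.$$

**Lemma 3.7.** *The following hold for all indices up to $n$.*

*(a) $\nu_i\preceq\|r_i\|\le\|\mathbf w_i\|\preceq\nu_i$, $\ 1\preceq|\alpha_i|\preceq1$, and, for $i\ge1$, $\sigma^2\preceq|\beta_i|\preceq1$.*

*(b) If $\deg\varphi\le i$ and $\varphi(0)=1$, then $\nu_i\preceq\|\varphi\|_{\mathcal E}$.*

*(c) For $l\le i$, $\ \|S_{i-1}\cdots S_l\|_{\mathcal E}\lesssim\nu_i/\nu_l$.*

*(d) For $l\le i$, $\ \|\mathrm D\mathcal F(\mathbf w_{i-1})\cdots\mathrm D\mathcal F(\mathbf w_l)\|\lesssim\nu_i/\nu_l$.*

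*Proof.* (a) Every polynomial satisfies $\|f(\mathbf A)\|\le L\|f\|_{\mathcal E}$. Lemma 3.6 and $\|\mathbf q_{-1}\|\preceq\sigma$ therefore give

$$\|\mathbf r_i\|^2\preceq|\rho_i|,\qquad \|\mathbf q_i\|^2\preceq|\psi_i|.$$

By Lemma 3.1, $\langle\mathbf r_i,\mathbf q_i\rangle=m_0+1$ and $\langle\mathbf r_{i+1},\mathbf q_i\rangle=m_0$, where

$$m_0=\sigma\big(1+\tau\langle\mathbf r_0,\mathbf g\rangle/\rho_0\big)\ge\sigma/2.$$

Hence $1\preceq|\rho_i\psi_i|$ and $\sigma^2\preceq|\rho_{i+1}\psi_i|$.

For $l\in\{i,i+1\}$, equation (3.2) and Lemmas 3.2, 3.5 and 3.6 give

$$|\rho_l\psi_i|=|\mathcal L(\zeta P_iR_l)|\preceq|\rho_l\psi_i|^{1/2},$$

so $|\rho_l\psi_i|\preceq1$. Part (a) now follows from $\alpha_i=1/(\rho_i\psi_i)$, $\beta_{i+1}=\rho_{i+1}/\rho_i$, $\mathbf p_i=\rho_i\mathbf q_i$ and $|\rho_i|\le\|r_i\|\|\tilde r_i\|$.

(b) Expand $\varphi=\sum_{l\le i}\mathcal L(\varphi R_l)R_l/\rho_l$ and evaluate at zero. This gives

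$$1=\mathcal L(\varphi P_i)\preceq\|\varphi\|_{\mathcal E}|\psi_i|^{1/2}\preceq\|\varphi\|_{\mathcal E}/\nu_i.$$

(c) Let $U_i=\operatorname{diag}(1,\rho_i)T_{2i+1}$. Then $S_{i-1}\cdots S_l=U_iU_l^{-1}$ and $\|U_i\|_{\mathcal E}\lesssim\nu_i$. Since $U_l$ is a $2\times2$ matrix with determinant $\rho_l$, we also have $\|U_l^{-1}\|_{\mathcal E}\lesssim1/\nu_l$.

(d) Let $J_i=\partial\mathbf z_{2i+1}/\partial\mathbf z_0$, and define $|(\mathbf u,\mathbf v)|_i=\|\mathbf u\|/\nu_i+\nu_i\|\mathbf v\|$. By (3.6) and (a), $|J_iv|_i\lesssim\|v\|$. Also $|\omega(y,y')|\le|y|_l|y'|_l$, and $J_l$ preserves $\omega$. Therefore

$$\|J_l^{-1}y\|=2\max_{\|v\|=1}|\omega(J_l^{-1}y,v)|=2\max_{\|v\|=1}|\omega(y,J_lv)|\lesssim|y|_l.$$

Thus $|J_iJ_l^{-1}y|_i\lesssim|y|_l$. By (a), the derivative of the change of variables $\mathbf p=\langle\mathbf r,\mathbf r\rangle\mathbf q$ makes $|\cdot|_i$ equivalent to $\|\cdot\|/\nu_i$, up to factors $\preceq1$ in both directions. ∎

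## 4. s-step BICG in finite precision

We use the standard model [14]. Each arithmetic operation and square root has relative error at most $\varepsilon$, and there is no underflow or overflow. The errors are otherwise arbitrary. The random vectors and the constants in (2.3) are rounded before use.

Hats denote computed quantities, and $B_k$ now contains the stored basis parameters. Inside an outer loop, $\hat r_i$ means the exact product $\hat V_k\hat r'$, and similarly for the other long vectors. At the ends of a loop it means the stored vector.

Two quantities describe the computation. The *error* $\eta_i$ is the largest of

$$\varepsilon,\qquad \|\hat{\mathbf w}_l-\mathbf w_l\|/\nu_l\quad(l\le i),\qquad |\hat\alpha_l-\alpha_l|,\ \ |\hat\beta_{l+1}-\beta_{l+1}|\quad(l<i).$$

Lemma 3.3(a) gives $\eta_0\lesssim\varepsilon$. The *growth* at the beginning of iteration $i$, in outer loop $k$, is

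$$\Gamma_i=(1+\|B_k\|)\,\bar v_k\max\{\|\hat r'\|,\|\hat p'\|\}/\nu_i,\qquad \bar v_k=\max\{\|\hat V_k\|,\|\hat{\tilde V}_k\|\}.$$

We will show that moderate growth implies small errors for any bases, and that small errors imply moderate growth for recycled bases. Both arguments use the following elementary fact.

**Lemma 4.1.** *Let $Z_l$ be linear maps on a normed space, with $\|Z_{i-1}\cdots Z_l\|\le K$ for $0\le l\le i\le n$. Suppose that*

$$y_{l+1}=Z_ly_l+f_l,\qquad \|f_l\|\le\eta\|y_l\|+\eta'\quad(l<i),\qquad 2nK\eta\le1.$$

*Then $\|y_i\|\le2K(\|y_0\|+n\eta')$.*

*Proof.* We have $\|y_i\|\le K\|y_0\|+K\sum_{l<i}\|f_l\|$. The claim follows by induction. ∎

### 4.1. Errors in terms of growth

**Lemma 4.2.** *Let the bases be arbitrary. Let $\Gamma\ge1$, with $\varepsilon\Gamma^2$ sufficiently small. Suppose that the computation has reached iteration $i<n$ and that $\Gamma_l\le\Gamma$ for $l\le i$. Then iteration $i$ involves no division by zero, and*

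$$\eta_{i+1}\lesssim\varepsilon\Gamma^2,\qquad \|b-A\hat x_{i+1}-\hat r_{i+1}\|\lesssim\varepsilon\Gamma.$$

*Proof.* We first examine one iteration $l\le i$, assuming that $\eta_l$ is sufficiently small. The vector $\hat p'$ to which $B_k$ is applied vanishes in positions $s+1$ and $2s+1$, since rounding preserves this zero pattern. For any $y$ with these zeros, the standard bounds for (2.2) and for inner products give

$$\|A\hat V_ky-\hat V_kB_ky\|\lesssim\varepsilon(1+\|B_k\|)\bar v_k\|y\|,\qquad \|\hat G_k-\hat{\tilde V}_k^T\hat V_k\|\lesssim\varepsilon\bar v_k^2.$$

The first bound also holds for $A^T$ and the shadow basis.

The computed numerator and denominator of $\hat\alpha_l$ therefore differ by $\lesssim\varepsilon\Gamma^2\nu_l^2$ from $\langle\hat{\mathbf r}_l,\hat{\mathbf r}_l\rangle$ and $\langle\hat{\mathbf p}_l,\mathbf A\hat{\mathbf p}_l\rangle$. By Lemma 3.7(a), both have modulus $\gtrsim\nu_l^2$. So $\hat\alpha_l$ is defined, and it differs by $\lesssim\varepsilon\Gamma^2$ from the coefficient of an exact step from $\hat{\mathbf w}_l$.

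The new coordinates satisfy $\bar v_k\|\hat r'_+\|\lesssim\Gamma\nu_l$. Their rounding error, multiplied by $\bar v_k$, is $\lesssim\varepsilon\Gamma\nu_l$. The argument just given then applies to $\hat\beta_{l+1}$ and to the update of $\hat p'$. Forming the long vectors at the end of a loop adds an error $\lesssim\varepsilon\Gamma\nu_l$. Altogether,

$$\|\hat{\mathbf w}_{l+1}-\mathcal F(\hat{\mathbf w}_l)\|\lesssim\varepsilon\Gamma^2\nu_l,\qquad \|\hat r_{l+1}-\hat r_l+\hat\alpha_lA\hat p_l\|\lesssim\varepsilon\Gamma\nu_l. \tag{4.1}$$

We next accumulate these errors. The map $\mathcal F$ is homogeneous of degree one, and its two denominators have modulus $\gtrsim\nu_l^2$ at $\mathbf w_l$. Its second derivative thus has norm $\lesssim1/\nu_l$ on a ball about $\mathbf w_l$ whose radius is a sufficiently small multiple of $\nu_l$. Put $y_l=(\hat{\mathbf w}_l-\mathbf w_l)/\nu_l$. Since $\nu_l\lesssim\nu_{l+1}$,

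$$y_{l+1}=\frac{\nu_l}{\nu_{l+1}}\mathrm D\mathcal F(\mathbf w_l)y_l+f_l,\qquad \|f_l\|\lesssim\eta_l\|y_l\|+\varepsilon\Gamma^2.$$

As long as $\eta_l$ is sufficiently small, Lemmas 3.7(d) and 4.1 give $\|y_{l+1}\|\lesssim\varepsilon\Gamma^2$, with a constant independent of $l$. The coefficient errors in iteration $l$ are $\lesssim\|y_l\|+\varepsilon\Gamma^2$. Hence $\eta_{l+1}\lesssim\varepsilon\Gamma^2$, which is again sufficiently small, and induction on $l$ proves the first bound.

For the second bound, Lemma 3.7(b) with $\varphi=1$ gives $\nu_l\preceq1$. Summing at most $n$ updates shows that $\bar v_k\|\hat x'\|\lesssim\Gamma$ and $\|\hat x_l\|\lesssim\Gamma$. Consequently

$$\|\hat x_{l+1}-\hat x_l-\hat\alpha_l\hat p_l\|\lesssim\varepsilon\Gamma.$$

By (4.1), each iteration changes $b-A\hat x_l-\hat r_l$ by $\lesssim\varepsilon\Gamma$. Its initial norm is $\lesssim\varepsilon$. ∎

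### 4.2. Growth in terms of errors

**Lemma 4.3.** *Let the block lengths and bases be given by (2.4) and (2.5). Suppose that $i<n$, that the first $i$ iterations have been completed, and that $\eta_i$ is sufficiently small. Then the bases for iteration $i$ are defined, and $\Gamma_i\lesssim1$.*

*Proof.* The case $i=0$ is immediate. Otherwise let iteration $i$ belong to loop $k\ge1$, and write $s=s_k$ and $\eta=\eta_i$. By Lemma 3.7(a), the exact parameters (2.5) have modulus $\lesssim1$, and $|\gamma_l|\gtrsim1$. Since $s\le i_k\le i$, the stored parameters differ from them by $\lesssim\eta$. The bases are therefore defined, and $\|B_k\|\lesssim1$.

*The basis vectors.* Suppose that scalars satisfy $(x_{l+1},y_{l+1})^T=S_l(x_l,y_l)^T$. Eliminating $y_l$ gives, for $l\ge1$,

$$\zeta x_l=\frac{x_l-x_{l+1}}{\alpha_l}-\frac{\beta_l}{\alpha_{l-1}}(x_{l-1}-x_l).$$

Thus $\phi_l=\nu_0x_l/\nu_l$ satisfies

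$$\zeta\phi_l=\gamma_l\phi_{l+1}+\theta_l\phi_l+\mu_l\phi_{l-1}. \tag{4.2}$$

Moreover,

$$\begin{bmatrix}\phi_l\\\phi_{l+1}\end{bmatrix}=\frac{\nu_0}{\nu_l}\begin{bmatrix}1&0\\|\beta_{l+1}|^{-1/2}&-\alpha_l\zeta|\beta_{l+1}|^{-1/2}\end{bmatrix}\begin{bmatrix}x_l\\y_l\end{bmatrix}.$$

On $\mathcal E$, the displayed $2\times2$ matrix and its inverse have norm $\lesssim1$. By Lemma 3.7(c), the polynomial matrices that advance (4.2) from any pair of consecutive terms to any later pair have norm $\lesssim1$ on $\mathcal E$. The same bound holds when they are evaluated at $A$ or $A^T$.

The computed basis vectors satisfy (2.2) with the exact parameters, up to local errors $\lesssim\eta(\|\hat v_l\|+\|\hat v_{l-1}\|)$. Lemma 4.1, applied to pairs of consecutive vectors, yields

$$\bar v_k\lesssim\nu_{i_k}. \tag{4.3}$$

*The basis polynomials.* The polynomials generated by the exact parameters correspond to $x_0=y_0=1$, so they are $\phi_l=\nu_0R_l/\nu_l$. By Lemmas 3.2 and 3.6, they are orthogonal for $\mathcal L$, with $|\mathcal L(\phi_l^2)|=|\rho_0|$ and $\|\phi_l\|_{\mathcal E}\preceq1$. The coefficients of $f=\sum_{l\le s}t_l\phi_l$ are

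$$t_l=\mathcal L(f\phi_l)/\mathcal L(\phi_l^2).$$

Lemma 3.5 therefore gives $\|t\|\preceq\|f\|_{\mathcal E}\preceq\|t\|$.

Let $\hat\phi_l$ be the polynomials generated exactly by the stored parameters. The differences $\hat\phi_l-\phi_l$ satisfy (4.2) up to local errors $\lesssim\eta(\|\hat\phi_l\|_{\mathcal E}+\|\hat\phi_{l-1}\|_{\mathcal E})$. Lemma 4.1 gives $\|\hat\phi_l-\phi_l\|_{\mathcal E}\lesssim\eta$. For sufficiently small $\eta$, it follows that

$$\|t\|\lesssim\Big\|\sum_{l\le s}t_l\hat\phi_l\Big\|_{\mathcal E}\lesssim\|t\|\qquad\text{for all }t\in\mathbb R^{s+1}. \tag{4.4}$$

*The coordinates.* To a coordinate vector $y$ with blocks $y^p$ and $y^r$, associate the row of polynomials

$$[y]=\Big(\sum_ly^r_l\hat\phi_l,\ \sum_ly^p_l\hat\phi_l\Big).$$

By (4.4), the norms $\|y\|$ and $\|[y]\|_{\mathcal E}$ are equivalent up to factors $\lesssim1$. Also $[B_ky]=\zeta[y]$ when $y$ vanishes in positions $s+1$ and $2s+1$.

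Let $W_l$ have rows $[\hat r']$ and $[\hat p']$, taken at the beginning of iteration $l$, for $i_k\le l\le i$. Then $W_{i_k}=I$. The coordinate updates use coefficients with errors at most $\eta$, and commit rounding errors $\lesssim\varepsilon(\|\hat r'\|+\|\hat p'\|)$. Hence

$$\|W_{l+1}-S_lW_l\|_{\mathcal E}\lesssim\eta\|W_l\|_{\mathcal E}.$$

Applying Lemmas 3.7(c) and 4.1 to $W_l/\nu_l$ gives $\|W_i\|_{\mathcal E}\lesssim\nu_i/\nu_{i_k}$. Therefore

$$\max\{\|\hat r'\|,\|\hat p'\|\}\lesssim\nu_i/\nu_{i_k}.$$

Together with (4.3), this proves $\Gamma_i\lesssim1$. ∎

Note that (4.4) concerns polynomials on $\mathcal E$, and not the columns of $\hat V_k$. That matrix may be rank deficient, as it must be when $2s+1>N$.

## 5. The residual bound for finite precision s-step BICG

Combining the last two lemmas gives our main result.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $A,b,n,L,\delta$ satisfy Assumption 2.1, and draw the starting vectors by (2.3). With probability at least $1-1/L$, the statements below hold simultaneously for all block lengths satisfying (2.4), all $\varepsilon\le(\delta/L)^{2C}$, and all rounding errors allowed by the standard model.*

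*Algorithm 1 with the recycled bases (2.5) completes $n$ iterations without dividing by zero. For $0\le i\le n$,*

$$\|\hat r_i\|\le L^C\min_{\deg\varphi\le i,\ \varphi(0)=1}\ \max_{z\in\mathbb C,\ |z|\le\delta}\|\varphi(A+zI)r_0\|. \tag{5.1}$$

*If $r_i$ is the residual of exact BICG with the same start, then also*

$$\|\hat r_i-r_i\|\le(L/\delta)^C\varepsilon\,\|r_i\|,\qquad \|b-A\hat x_i-\hat r_i\|\le(L/\delta)^C\varepsilon. \tag{5.2}$$

*Proof.* We work on the event of Lemma 3.3, which involves neither the block lengths nor the rounding errors.

Let $\Gamma=M^{C'}\ge1$ be the bound supplied by Lemma 4.3. Take $\varepsilon$ small enough that Lemma 4.2 applies with this $\Gamma$, and that its error bound meets the hypothesis of Lemma 4.3. This requires only $\varepsilon\le M^{-C''}$ for an absolute constant $C''$.

Starting from $\eta_0\lesssim\varepsilon$, apply the two lemmas alternately. For each $i<n$, they show that $\Gamma_i\le\Gamma$, that iteration $i$ is completed, and that $\eta_{i+1}\lesssim\varepsilon$. The constants do not depend on $i$. Since $\nu_i\preceq\|r_i\|$, both bounds in (5.2) follow.

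For $C$ large enough, (5.2) implies $\|\hat r_i\|\le2\|r_i\|$. Lemma 3.7(a) and (b) then give $\|\hat r_i\|\preceq\|\varphi\|_{\mathcal E}$ for every admissible $\varphi$. Each point of $\mathcal E$ has the form $\lambda+z$ with $|z|\le\delta$, and

$$\varphi(\lambda+z)\,\tilde r_0^T\Pi_\lambda r_0=\tilde r_0^T\Pi_\lambda\,\varphi(A+zI)r_0.$$

By Lemma 3.3(a), $|\varphi(\lambda+z)|\le L^9\|\varphi(A+zI)r_0\|$. This proves (5.1). ∎

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, its conclusions are attained with $1+\lceil\log_2n\rceil$ global reductions and $O(\log(L/\delta))$ significand bits. If the block length is limited to $s$, at most $1+\lceil\log_2s\rceil+\lceil n/s\rceil$ reductions are needed at the same precision.*

*Proof.* For $k\ge1$ take $s_k=\min\{i_k,\,s,\,n-i_k\}$, with $s=n$ for the first statement. The count $i_k$ doubles until one of the other two limits applies. ∎

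### 5.1. Comments

In (1.1), the amplification factor and the perturbation depend on the computed residuals and bases. In (5.1) they are $L^C$ and at most $\delta$. The amplification factor does not depend on $\delta$ or $\varepsilon$, and the bound remains valid for $i\ge N$. By (5.2), all admissible block lengths give the same residuals up to a relative error $\lesssim\varepsilon$. With this start and these bases, longer blocks therefore cause no delay of convergence relative to blocks of length one.

The theorem also gives a priori rates. For example, suppose that $|1-\zeta/c|\le q<1$ on the $\delta$-neighborhood of the spectrum, for some $c\ne0$. Choosing $\varphi(\zeta)=(1-\zeta/c)^i$ gives

$$\|b-A\hat x_i\|\le L^{C+2}q^i+(L/\delta)^C\varepsilon,\qquad i\le n.$$

The maximum over shifts cannot be replaced by a single nonsingular matrix of order $N$, as in (1.1). The minimum would then vanish for $i\ge N$, whereas $\hat r_i\ne0$ by (5.2).

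## 6. Limitations and extensions

Theorem 5.1 does not contain (1.1) as a special case. The earlier bound applies, under its hypotheses on the run, to any matrix and basis and to the usual start. Ours requires Assumption 2.1, the start (2.3) and recycled bases. An a priori theorem needs some change to the usual start: for skew-symmetric $A$, the choice $\tilde p_0=p_0$ breaks down at once. We do not know whether a random shadow vector with $p_0=r_0$ and $\tilde p_0=\tilde r_0$ would suffice.

The eigenvalue gap and the eigenvector condition number enter the number of bits only logarithmically. After a real Gaussian perturbation of norm about $t$, the reciprocal of the smallest distance between eigenvalues and the eigenvector condition number are polynomial in $N/t$ with high probability [3]. We have not removed the dependence on the gap for an unperturbed matrix.

Finally, the exponents in our proof are large and have not been optimized. The theorem describes how the required precision scales, and it does not certify a computation in IEEE double precision. A block of length $s$ also still costs $O(sN)$ storage and $O(s^2N)$ operations for its Gram matrix. Whether much milder values of $\sigma$ and $\tau$ make long blocks reliable in practice remains to be tested.

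## References

[1] Z. Bai, *Error analysis of the Lanczos algorithm for the nonsymmetric eigenvalue problem*, Math. Comp., 62 (1994), pp. 209–226.

[2] Z. Bai, D. Hu, and L. Reichel, *A Newton basis GMRES implementation*, IMA J. Numer. Anal., 14 (1994), pp. 563–581.

[3] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations*, arXiv:2005.08930, 2020.

[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[5] E. Carson, *An adaptive s-step conjugate gradient algorithm with dynamic basis updating*, Appl. Math., 65 (2020), pp. 123–151.

[6] E. Carson and J. Demmel, *Analysis of the finite precision s-step biconjugate gradient method*, Tech. Report UCB/EECS-2014-18, U.C. Berkeley, 2014.

[7] E. Carson and J. Demmel, *Accuracy of the s-step Lanczos method for the symmetric eigenproblem in finite precision*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 793–819.

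[8] E. Carson and T. Gergelits, *Mixed precision s-step Lanczos and conjugate gradient algorithms*, arXiv:2103.09210, 2021.

[9] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

[10] T. Chen and T. Trogdon, *Stability of the Lanczos algorithm on matrices with regular spectral distributions*, arXiv:2302.14842, 2023.

[11] H. Crowder and P. Wolfe, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop., 16 (1972), pp. 431–433.

[12] J. Demmel, *The probability that a numerical analysis problem is difficult*, Math. Comp., 50 (1988), pp. 449–480.

[13] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[14] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[15] A. N. W. Hone, *Continued fractions and Hankel determinants from hyperelliptic curves*, arXiv:1907.05204, 2019.

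[16] A. N. W. Hone, J. A. G. Roberts, and P. Vanhaecke, *A family of integrable maps associated with the Volterra lattice*, arXiv:2309.02336, 2023.

[17] D. Imberti and J. Erhel, *Varying the s in your s-step GMRES*, Electron. Trans. Numer. Anal., 47 (2017), pp. 206–230.

[18] W. Joubert, *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

[19] W. Joubert and G. Carey, *Parallelizable restarted iterative methods for nonsymmetric linear systems. Part I: Theory*, Int. J. Comput. Math., 44 (1992), pp. 243–267.

[20] J. Moser and A. P. Veselov, *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, Comm. Math. Phys., 139 (1991), pp. 217–243.

[21] C. C. Paige, I. Panayotov, and J.-P. M. Zemke, *An augmented analysis of the perturbed two-sided Lanczos tridiagonalization process*, Linear Algebra Appl., 447 (2014), pp. 119–132.

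[22] M. J. D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Programming, 11 (1976), pp. 42–49.

[23] C. H. Tong and Q. Ye, *Analysis of the finite precision bi-conjugate gradient algorithm for nonsymmetric linear systems*, Math. Comp., 69 (2000), pp. 1559–1575.
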